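# A SHARP CUBIC KANTOROVICH CONSTANT GOVERNS LAYER FUSION OF SPD FRÉCHET MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature prevents a network of Fréchet means from collapsing exactly to one mean. The known estimate for the fusion error is local, grows with depth, and contains an unspecified remainder. We determine how far this estimate can be improved for positive definite matrices with spectra in $[a,b]$. Errors are measured in the Thompson metric, and worst cases range over all depths, widths and matrix sizes. Write $h=b/a=e^{2\rho}$. We prove that two networks with the same path-product weights differ, in the Loewner order, by at most the factor
$$K(h)=1+\frac{(h-1)^3}{(3h+1)^2}.$$
This constant is optimal for every $h>1$. It is approached by pooling one explicit array of matrices with midpoints, first by rows and then by columns, or in the opposite order. Consequently, every replacement that sees only the inputs and the path-product weights has worst-case error at least $\frac12\log K(h)=\frac14\rho^3+O(\rho^5)$. A closed-form layer attains this bound at every radius. At small radius, a single Fréchet mean is strictly worse: its worst-case error is $c_*\rho^3+O(\rho^4)$, where $c_*=(28\sqrt7-40)/81\approx0.4208$. Choosing its weights after seeing the input does not lower this constant.

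## 1 INTRODUCTION

Networks for covariance data often aggregate symmetric positive definite (SPD) matrices by weighted Fréchet means (Chakraborty et al., 2022). Multiplying the weights along each path of such a network assigns an effective weight to each input. These weights determine the output when the inputs commute. In general the bracketing matters as well.

Anonymous (2027), hereafter *the source paper*, computes the leading effect of bracketing. On inputs of radius $\rho$, a network $\mathcal T$ differs from the single mean with the same effective weights by $\rho^3\mathfrak D_{\mathcal T}+O(\rho^4)$. Its Theorem C.8 bounds the defect $\mathfrak D_{\mathcal T}$ by $(L_{\mathcal T}+1)/3$ times the curvature norm, where $L_{\mathcal T}$ is the average depth. Its Theorem C.9 adds a remainder whose constant and range of validity depend on the tree and the manifold. These estimates leave a basic question unanswered.

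> *Given only bounds on the spectra of the inputs, how much can be lost by discarding the bracketing?*

We answer this question exactly in the Thompson metric, for the worst case over all networks and all matrix sizes. Our contributions are:

- **The optimal constant at every radius.** Networks with equal effective weights agree within the factor $K(h)$. No smaller factor is valid in all dimensions (Theorem 3.3).
- **An extremal construction.** Every network lies between two resolvent means (Theorem 3.1). After the matrices are enlarged, row-first and column-first pooling of one array approach any two prescribed points of that interval on a common diagonal block (Theorem 3.2).
- **An optimal fused layer.** The midpoint of the two resolvent means has the least worst-case error among all rules that use only the inputs and the effective weights (Corollary 3.4).
- **The sharp cubic coefficient for one Fréchet layer.** In the spectral norm, the factor $(L_{\mathcal T}+1)/3$ can be replaced by $c_*\approx0.4208$ and by no smaller absolute constant. Input-conditioned weights have the same worst-case coefficient (Theorem 4.1 and Corollary 4.2).

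Table 1: Worst-case Thompson error over all networks and matrix sizes, with $\delta(\rho)=\frac12\log K(e^{2\rho})$.

| Replacement | Worst-case error | Coefficient of $\rho^3$ |
|---|---|---|
| Any other network with the same effective weights | exactly $2\delta(\rho)$ | $1/2$ |
| One Fréchet mean, path-product weights | $c_*\rho^3+O(\rho^4)$ | $0.4207\ldots$ |
| One Fréchet mean, best weights for each input | $c_*\rho^3+O(\rho^4)$ | $0.4207\ldots$ |
| Best function of the inputs and effective weights | exactly $\delta(\rho)$ | $1/4$ |

**Related work.** Every network lies between the harmonic and arithmetic means of its inputs. Different matrix geometric means can therefore be compared through the Kantorovich constant $1+(h-1)^2/(4h)$; see Yamazaki (2006) and Liao et al. (2018). That constant, like the related Specht ratio, is of second order in $h-1$. On a fixed manifold, local third-order estimates for iterated means go back to the convex barycenters of Émery & Mokobodzki (1991) and Arnaudon (1995). We borrow their principle of confining iterated means with convex functions.

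Bauschke et al. (2010) introduced the resolvent mean. They observed that, for a fixed parameter, it is not comparable with the geometric mean even for scalars. Under our restriction on the parameter, the scalar comparison is the classical inequality of Ky Fan. Habibzadeh et al. (2018) study two-variable operator versions of that inequality and show that several natural ones fail. Kim et al. (2011) use the midpoint of the arithmetic and harmonic means as a closed-form mean, and our fused layer is modeled on theirs. Our upper bound also uses the chord argument of the Mond–Pečarić method (Furuta et al., 2005). To our knowledge, the constants $K(h)$ and $c_*$ and the constructions proving their optimality are new.

## 2 MATRIX FRÉCHET NETWORKS AND THE ERROR CRITERION

### 2.1 Mean layers

Let $\mathcal P_n$ be the real $n\times n$ SPD matrices with the affine-invariant metric. We write $\preceq$ for the Loewner order and identify a scalar with that multiple of the identity. The weighted Fréchet mean $Z=\mathcal B_w(A_1,\dots,A_m)$ is the unique solution of
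$$\sum_i w_i\log(Z^{-1/2}A_iZ^{-1/2})=0. \tag{1}$$
The equal-weight mean of two matrices is their midpoint $A\#B$. We use three standard facts (Moakher, 2005; Bhatia, 2007, Chapters 4 and 6).

1. Fréchet means commute with congruence and with inversion.
2. Means of block diagonal matrices are computed block by block. For scalars they are weighted geometric means.
3. The midpoint is monotone in both arguments.

A *network* $\mathcal T$ is a finite rooted tree with a fixed-weight Fréchet mean at each internal node and an input label at each leaf. Labels may repeat. Its output is $F_{\mathcal T}(A)$. The *effective weight* $\omega_i$ is the sum, over leaves labeled $i$, of the product of the weights on the path from the root.

### 2.2 Input radius and evaluation metric

Throughout, $\|\cdot\|$ is the spectral norm. The Thompson distance is
$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|=\min\{r\ge0: e^{-r}A\preceq B\preceq e^rA\}.$$
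For covariance matrices, it is the largest logarithmic error in the variance of a linear feature. Using the Frobenius norm instead gives the Riemannian distance $d_{\rm R}$. Both distances are invariant under congruence. Facts 1 and 3 imply
$$d(A\#B,A'\#B')\le\max\{d(A,A'),d(B,B')\}. \tag{2}$$

Fix $0<a<b$ and put $h=b/a=e^{2\rho}$. A matrix is *admissible* if $a\preceq A\preceq b$. Up to congruence, the admissible matrices form an arbitrary Thompson ball of radius $\rho$.

### 2.3 Resolvent means

For weights $\omega$ and $\lambda>0$, define
$$\mathcal R_\lambda=\Big(\sum_i\omega_i(A_i+\lambda)^{-1}\Big)^{-1}-\lambda. \tag{3}$$
This matrix depends on a network only through its effective weights.

## 3 TWO RESOLVENT MEANS DETERMINE THE COST OF REBRACKETING

The relevant parameters in (3) are the two endpoints of the spectral interval.

**Theorem 3.1 (Resolvent enclosure).** *For every network $\mathcal T$ and all admissible inputs of any size, the resolvent means formed with its effective weights satisfy*
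$$\mathcal R_a\preceq F_{\mathcal T}\preceq\mathcal R_b\preceq K(h)\,\mathcal R_a .$$

Along geodesics of admissible matrices, $(X+a)^{-1}$ is convex and $(X+b)^{-1}$ is concave. The resulting inequalities pass through every layer without accumulating an error. Appendix A gives the proof.

The main step is the converse. For a family indexed by $\sigma\in\{\pm1\}^L$, let $\operatorname{Pool}_\sigma$ denote the balanced tree of midpoints that averages over $\sigma_L$ first and over $\sigma_1$ last.

**Theorem 3.2 (The enclosure is filled after enlarging the matrices).** *Let $A_1,\dots,A_m\in\mathcal P_n$ be admissible, with $m\ge2$ and positive weights $\omega$. Let $S$ and $S'$ be any two matrices between $\mathcal R_a$ and $\mathcal R_b$. There is a constant $C$, depending on these data, with the following property. For every $L\ge1$, there are admissible matrices $Y_{\sigma\tau}$, $\sigma,\tau\in\{\pm1\}^L$, of size $n+n(m-1)(L+1)^2$, such that:*

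*(i) for every real function $f$, the leading $n\times n$ block of each $f(Y_{\sigma\tau})$ equals $\sum_i\omega_if(A_i)$;*

*(ii) the outputs*
$$F=\operatorname{Pool}_\tau\operatorname{Pool}_\sigma Y_{\sigma\tau},\qquad F'=\operatorname{Pool}_\sigma\operatorname{Pool}_\tau Y_{\sigma\tau}$$
*are block diagonal, and their leading $n\times n$ blocks are within Thompson distance $C/L$ of $S$ and $S'$, respectively.*

**Interpretation.** The second derivative of $(X+\lambda)^{-1}$ along a geodesic contains a factor that vanishes on the $\lambda$-eigenspace of $X$. Suppose we rotate a matrix by angles $\pm\theta$ toward an unused $\lambda$-eigenspace and take the midpoint. On the original coordinates, this averages the resolvent with error only $O(\theta^4)$. Many such layers therefore compute a resolvent mean. A tensor product lets the rows and columns of one array use different values of $\lambda$. Appendix B carries this out with a matrix in place of $\lambda$.

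**Theorem 3.3 (Sharp cubic Kantorovich inequality).** *If $\mathcal T$ and $\mathcal T'$ have the same effective weights, then on admissible inputs*
$$F_{\mathcal T}\preceq\Big(1+\frac{(h-1)^3}{(3h+1)^2}\Big)F_{\mathcal T'}. \tag{4}$$
*For every $h>1$, no smaller constant holds for all networks and matrix sizes. More precisely, for every $L$ there are admissible inputs of size $1+(L+1)^2$ on which two leaf orderings of the balanced midpoint tree of depth $2L$ differ by Thompson distance at least $\log K(h)-C_h/L$.*

*Proof.* Theorem 3.1 gives $F_{\mathcal T}\preceq\mathcal R_b\preceq K(h)\mathcal R_a\preceq K(h)F_{\mathcal T'}$. For the lower bound, apply Theorem 3.2 to the scalars $A_1=a$ and $A_2=b$ with equal weights, and take
$$S=\mathcal R_b=\frac{b(3a+b)}{a+3b},\qquad S'=\mathcal R_a=\frac{a(a+3b)}{3a+b}.$$
Both pooling orders have uniform effective weights, and $S/S'=h(h+3)^2/(3h+1)^2=K(h)$. □

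For $h=2$, the sharp factor is $50/49$, compared with the Kantorovich factor $9/8$. For large $h$, it is asymptotic to $h/9$. The two pooling orders then assign eigenvalues close to $b/3$ and $3a$ to a common eigenvector.

The enclosure also passes to limits of networks. Thus (4) compares any two of the equal-weight Fréchet mean, the inductive mean, and the means of Ando et al. (2004) and Bini et al. (2010).

**Consequences for choosing a fused layer.** Define
$$\delta(\rho)=\tfrac12\log K(e^{2\rho})=\rho-2\operatorname{artanh}\big(\tfrac12\tanh\rho\big)=\tfrac14\rho^3+O(\rho^5).$$

**Corollary 3.4 (An optimal closed-form replacement).** *Let $\mathcal G=\mathcal R_a\#\mathcal R_b$. For every network and all admissible inputs,*
$$d(F_{\mathcal T},\mathcal G)\le\tfrac12d(\mathcal R_a,\mathcal R_b)\le\delta(\rho),\qquad d_{\rm R}(F_{\mathcal T},\mathcal G)\le\tfrac12d_{\rm R}(\mathcal R_a,\mathcal R_b).$$
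*Conversely, every SPD-valued rule $\Psi(\omega,A)$ satisfies*
$$\sup d\big(F_{\mathcal T}(A),\Psi(\omega,A)\big)\ge\delta(\rho),$$
*where the supremum is over all networks and admissible inputs of all sizes.*

*Proof.* Apply a congruence taking $\mathcal G$ to $I$. The matrices $\mathcal R_b$, $\mathcal R_a$ and $F_{\mathcal T}$ become $e^H$, $e^{-H}$ and $e^W$. The logarithm is operator monotone, so $-H\preceq W\preceq H$. Hence $\|W\|\le\|H\|$, and
$$\operatorname{tr}H^2-\operatorname{tr}W^2=\operatorname{tr}[(H-W)(H+W)]\ge0.$$
Theorem 3.1 also gives $\|H\|\le\delta(\rho)$. This proves the upper bounds.

For the converse, $\Psi$ returns the same matrix for the two networks in Theorem 3.3. Apply the triangle inequality and let $L\to\infty$. □

## 4 FROM AN OPTIMAL REPLACEMENT TO ONE FRÉCHET LAYER

The source paper requires the replacement to be a Fréchet mean. By Section 3, the worst-case error of $\mathcal B_\omega$ lies between $\delta(\rho)$ and $2\delta(\rho)$ at every radius. We now find its leading coefficient. Define
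$$E_{\rm fix}(\rho)=\sup d(F_{\mathcal T},\mathcal B_\omega),\qquad E_{\rm ad}(\rho)=\sup\ \min_w d(F_{\mathcal T},\mathcal B_w).$$
Both suprema range over all networks and admissible inputs of all sizes. In $E_{\rm ad}$, the probability vector $w$ is chosen after the network and the inputs are known.

**Theorem 4.1 (Sharp coefficient for fixed and input-conditioned fusion).** *As $\rho\downarrow0$, both $E_{\rm fix}(\rho)$ and $E_{\rm ad}(\rho)$ equal $c_*\rho^3+O(\rho^4)$, where*
$$c_*=\frac1{12}\max_{|s|\le1}(1-s^2)(5+s)=\frac{28\sqrt7-40}{81}.$$

Learned fixed weights cannot do better than input-conditioned ones. The lower bound therefore covers all three compression objectives of the source paper. Since $c_*>1/4$, the layer $\mathcal G$ has a smaller worst-case error than any of them when $\rho$ is small.

For a fixed network and symmetric matrices $v_i$, Corollary C.4 of the source paper gives
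$$\log F_{\mathcal T}(e^{\rho v_1},\dots,e^{\rho v_m})-\log\mathcal B_\omega(e^{\rho v_1},\dots,e^{\rho v_m})=\rho^3\mathfrak D_{\mathcal T}(v)+O(\rho^4). \tag{5}$$
The proof of its depth bound, read in the spectral norm, yields $\|\mathfrak D_{\mathcal T}(v)\|\le\frac{L_{\mathcal T}+1}{3}\max_i\|v_i\|^3$.

**Corollary 4.2 (Optimal bound for the architecture defect).** *For every network and every matrix size,*
$$\|\mathfrak D_{\mathcal T}(v)\|\le c_*\max_i\|v_i\|^3.$$
*No smaller constant holds for all networks and sizes.*

Appendix C proves both statements.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Using the bounds.** The matrices $\mathcal R_a$ and $\mathcal R_b$ require $2m+2$ inversions in total. Their distance certifies the fusion error on a given input, in either metric, without evaluating the network. One further midpoint gives $\mathcal G$.

**Limitations.** The optimality statements concern the Thompson metric and unrestricted matrix size. We do not determine the best constants for a fixed size or for $d_{\rm R}$. The extremal arrays have exponentially many entries in the depth. The function $E_{\rm fix}$ is determined only to leading order at small radius, and within a factor of two elsewhere. Finally, $\mathcal G$ needs the bounds $a,b$ and is optimal only in the worst case. On commuting inputs $\mathcal B_\omega$ is exact, whereas $\mathcal G$ generally is not.

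**Conclusion.** On SPD matrices, the cubic fusion bound holds at every radius with no dependence on depth or dimension. In the Thompson metric, the sharp cost of changing the bracketing is $\log K(h)$, and the sharp cost of discarding it is half as much.

## A THE RESOLVENT ENCLOSURE

### A.1 Convexity along geodesics

**Lemma A.1 (Jensen's inequality).** *Let $Z=\mathcal B_w(X_1,\dots,X_k)$, and let $\varphi$ be a smooth map into symmetric matrices. If $(\varphi\circ\gamma)''\succeq0$ on each geodesic segment $\gamma$ from $Z$ to an $X_j$, then $\varphi(Z)\preceq\sum_jw_j\varphi(X_j)$.*

*Proof.* Taylor's formula gives $\varphi(X_j)\succeq\varphi(Z)+D\varphi_Z(\operatorname{Log}_ZX_j)$. The weighted sum of the last terms vanishes by (1). □

Geodesics have the form $\gamma(t)=Z^{1/2}e^{tV}Z^{1/2}$. They satisfy $\gamma''=\gamma'\gamma^{-1}\gamma'\succeq0$, and $\gamma^{-1}$ is again a geodesic. Applying Lemma A.1 to $X$ and $X^{-1}$ gives the familiar bounds
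$$\Big(\sum_jw_jX_j^{-1}\Big)^{-1}\preceq Z\preceq\sum_jw_jX_j. \tag{6}$$
In particular, means of admissible matrices are admissible, and so are the geodesic segments between them.

For $G=(\gamma+\lambda)^{-1}$, two differentiations give
$$G''=2G\gamma'G\gamma'G-G\gamma''G=G\gamma'\,(2G-\gamma^{-1})\,\gamma'G. \tag{7}$$
The middle factor is the function $(x-\lambda)/(x(x+\lambda))$ evaluated at $\gamma$.

### A.2 Proof of Theorem 3.1

On an admissible segment, (7) is positive semidefinite for $\lambda=a$ and negative semidefinite for $\lambda=b$. Apply Lemma A.1 at each node and induct from the leaves. This gives
$$(F_{\mathcal T}+a)^{-1}\preceq\sum_i\omega_i(A_i+a)^{-1},\qquad (F_{\mathcal T}+b)^{-1}\succeq\sum_i\omega_i(A_i+b)^{-1}.$$
Inversion reverses the order, so $\mathcal R_a\preceq F_{\mathcal T}\preceq\mathcal R_b$.

For $x\in[a,b]$, define $t(x)\in[0,1]$ by
$$\frac1{x+b}=\frac{1-t(x)}{a+b}+\frac{t(x)}{2b}.$$
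With $y=1/(x+b)$, we have $1/(x+a)=y/(1-(b-a)y)$, which is convex in $y$ on the relevant interval. Therefore
$$\frac1{x+a}\le\frac{1-t(x)}{2a}+\frac{t(x)}{a+b}.$$
Apply both relations to each $A_i$ and average. With $T=\sum_i\omega_it(A_i)$, we obtain $0\preceq T\preceq I$ and
$$\mathcal R_b=r_b(T),\qquad\mathcal R_a\succeq r_a(T),\qquad r_\lambda(t)=\Big(\frac{1-t}{a+\lambda}+\frac t{b+\lambda}\Big)^{-1}-\lambda.$$

It remains to show that $r_b(t)/r_a(t)\le K(h)$. The ratio is $1$ at $t=0$ and $t=1$. Otherwise,
$$r_\lambda(t)=a\,\frac{1+hz_\lambda}{1+z_\lambda},\qquad z_\lambda=\frac t{1-t}\cdot\frac{a+\lambda}{b+\lambda}.$$
Put $z=z_a$ and $\nu=(h+1)/(2\sqrt h)$, so that $z_b=\nu^2z$. Then
$$\frac{r_b(t)}{r_a(t)}=1+\frac{(h-1)(\nu^2-1)}{z^{-1}+h+\nu^2+h\nu^2z}\le1+\frac{(h-1)(\nu^2-1)}{(\sqrt h+\nu)^2}=1+\frac{(h-1)^3}{(3h+1)^2}.\qquad\square$$

## B THE EXTREMAL NETWORKS

### B.1 One midpoint layer

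Let $\mathcal H$ and $\mathcal H'$ be finite-dimensional Euclidean spaces, and let $\Lambda$ be SPD on $\mathcal H'$. For an SPD matrix $Y$ on $\mathcal H\oplus\mathcal H'$ and a unit vector $u\in\mathbb R^k$, define
$$Y[u]=\begin{pmatrix}Y_{11}&Y_{12}\otimes u^\top\\ Y_{21}\otimes u&Y_{22}\otimes uu^\top+\Lambda\otimes(I-uu^\top)\end{pmatrix}. \tag{8}$$
Thus $Y[u]$ is the direct sum of $Y$ on $\mathcal H\oplus(\mathcal H'\otimes u)$ and $\Lambda\otimes I$ on $\mathcal H'\otimes u^\perp$.

Take $k=2$, an orthonormal basis $u,e$, and $u_\pm=u\cos\theta\pm e\sin\theta$. The reflection $e\mapsto-e$ interchanges $Y[u_+]$ and $Y[u_-]$, so it fixes their midpoint. Hence
$$Y[u_+]\#Y[u_-]=\Phi_\theta(Y)\oplus D_\theta(Y), \tag{9}$$
where the first block acts on $\mathcal H\oplus(\mathcal H'\otimes u)$ and the second on $\mathcal H'\otimes e$. By (2), the map $\Phi_\theta$ does not increase $d$.

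We use the Cayley transform $\mathcal C(Y)=2(I+Y)^{-1}-I$. It is a diffeomorphism from SPD matrices onto symmetric matrices of norm less than one, and $\mathcal C(Y^{-1})=-\mathcal C(Y)$. Let $J_t=I\oplus tI$ on $\mathcal H\oplus\mathcal H'$.

**Lemma B.1 (Fourth-order accuracy of one layer).** *Suppose that $\Lambda=I$ and that $U=\mathcal C(Y)$ satisfies $\|U\|\le\beta<1$. For $|\theta|\le\pi/2$,*
$$\big\|\mathcal C(\Phi_\theta(Y))-J_{\cos\theta}UJ_{\cos\theta}\big\|\le C\,\theta^4\,\|U\|\,\big(\|U_{21}\|+\|U_{22}\|\big)^2,$$
*where $C$ depends only on $\beta$, $\dim\mathcal H$ and $\dim\mathcal H'$.*

*Proof.* Let $\mathcal E(\theta,U)$ be the matrix inside the norm on the left. It is smooth in $(\theta,U)$. It is even in $\theta$ because the midpoint is symmetric. It is odd in $U$ because $Y^{-1}[u]=Y[u]^{-1}$ and the midpoint commutes with inversion.

Since $\mathcal C(I)=0$,
$$\mathcal C(Y[u_\pm])=\begin{pmatrix}U_{11}&U_{12}\otimes u_\pm^\top\\ U_{21}\otimes u_\pm&U_{22}\otimes u_\pm u_\pm^\top\end{pmatrix}.$$
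In the decomposition (9), the first diagonal block of both matrices is $J_{\cos\theta}UJ_{\cos\theta}$. Let $\gamma$ be the geodesic with $\gamma(\pm1)=Y[u_\pm]$, and let $G=(\gamma+I)^{-1}$. The integral formula for a second difference, together with (7), shows that $-\mathcal E$ is the first diagonal block of
$$\int_{-1}^1(1-|t|)\,G\gamma'(2G-\gamma^{-1})\gamma'G\,dt. \tag{10}$$

First fix $U$ and let $\theta\to0$. Uniformly in $t$, we have $\gamma=(Y\oplus I)+O(\theta)$ and $\gamma'=\theta W+O(\theta^2)$, where $W=\partial_\theta Y[u_+]|_{\theta=0}$. By (8), both diagonal blocks of $W$ in the decomposition (9) are zero. At $\theta=0$, the matrix $G$ is block diagonal and $2G-\gamma^{-1}$ has the form $Q\oplus0$. The first diagonal block of $W(Q\oplus0)W$ vanishes, so $\mathcal E=O(\theta^3)$. By evenness,
$$\mathcal E=\theta^4\widetilde{\mathcal E},$$
where $\widetilde{\mathcal E}$ is smooth and odd in $U$.

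Next fix $\theta$ and $U_{11}$, and put $y=(U_{21},U_{22})$. At $y=0$, the two endpoints of $\gamma$ coincide. Thus $\gamma'=O(\|y\|)$, and (10) is $O(\|y\|^2)$. It follows that $\widetilde{\mathcal E}$ and $\partial_y\widetilde{\mathcal E}$ vanish at $y=0$.

Finally, $\partial_y^2\widetilde{\mathcal E}$ is smooth and odd in $U$. Its norm is therefore at most $C\|U\|$ on the compact set $|\theta|\le\pi/2$, $\|U\|\le\beta$. The segment from $U_{11}\oplus0$ to $U$ stays in the ball of radius $\|U\|$. Taylor's formula along this segment proves the lemma. □

### B.2 Pooling computes a Schur complement

Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. For $\sigma\in\{\pm1\}^L$, define the unit vector
$$u_\sigma=\frac1L\sum_{j=1}^L\sigma_j\sqrt{2j-1}\,e_j .$$
For an SPD matrix $X$ on $\mathcal H\oplus\mathcal H'$, put
$$S_\Lambda(X)=X_{11}-X_{12}(X_{22}+\Lambda)^{-1}X_{21}.$$

**Lemma B.2 (Pooling lemma).** *The matrix $\operatorname{Pool}_\sigma X[u_\sigma]$ is block diagonal with respect to $\mathcal H$ and its complement. Its block $S_L$ on $\mathcal H$ satisfies*
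$$d(S_L,S_\Lambda(X))\le C/L,$$
*with $C$ independent of $L$. If $\Lambda=I$ and $\|\mathcal C(X)\|\le\beta<1$, one may take $C=C_0\|\mathcal C(X)\|^3$, where $C_0$ depends only on $\beta$, $\dim\mathcal H$ and $\dim\mathcal H'$.*

*Proof.* Congruence by $I\oplus(\Lambda^{-1/2}\otimes I)$ reduces the problem to $\Lambda=I$. It changes neither $S_L$ nor $S_\Lambda(X)$.

*The exact recursion.* Put $u^{(0)}=e_0$ and $u^{(k)}=k^{-1}\sum_{j=1}^k\sigma_j\sqrt{2j-1}\,e_j$. These are unit vectors, and
$$u^{(k)}=u^{(k-1)}\cos\theta_k+\sigma_ke_k\sin\theta_k,\qquad\theta_k=\arccos\frac{k-1}k.$$
Define $Y_L=X$ and $Y_{k-1}=\Phi_{\theta_k}(Y_k)$. We claim that the output at the node $(\sigma_1,\dots,\sigma_k)$ is the direct sum of:

- $Y_k$ on $\mathcal H\oplus(\mathcal H'\otimes u^{(k)})$;
- the identity on $\mathcal H'\otimes\big(\operatorname{span}(e_0,\dots,e_k)\cap (u^{(k)})^\perp\big)$;
- $D_{\theta_j}(Y_j)$ on $\mathcal H'\otimes e_j$, for each $j>k$.

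This holds at the leaves. Assume it at depth $k$. Two siblings then preserve the subspace $\mathcal H\oplus(\mathcal H'\otimes\operatorname{span}(u^{(k-1)},e_k))$ and agree on its complement. On that subspace they form the pair in (9), with $Y=Y_k$ and $\theta=\theta_k$. The claim follows at depth $k-1$.

Since $\theta_1=\pi/2$, both children of the root act as the identity on $\mathcal H'\otimes e_0$. Hence $Y_0=S_L\oplus I$, which proves block diagonality.

*The error.* Put $U=\mathcal C(X)$. For $t\in[0,1]$, define $X^{(t)}$ by $\mathcal C(X^{(t)})=J_tUJ_t$. Then $X^{(1)}=X$. Block inversion gives $U_{11}=2(S_I(X)+I)^{-1}-I$, so $X^{(0)}=S_I(X)\oplus I$.

The matrix $J_tUJ_t$ has norm at most $\|U\|$, and its $(2,1)$ and $(2,2)$ blocks have norm at most $t\|U\|$. By (6), the map $\Phi_\theta$ preserves the set $\{\|\mathcal C(Y)\|\le\beta\}$. Moreover, $\mathcal C^{-1}$ is Lipschitz from the ball of radius $\beta$ into the metric $d$. Lemma B.1 therefore gives
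$$d\big(\Phi_{\theta_k}(X^{(k/L)}),X^{((k-1)/L)}\big)\le C_1\|U\|^3(k/L)^2\theta_k^4\le C_0\|U\|^3/L^2.$$
The last step uses $1/k=1-\cos\theta_k\ge2\theta_k^2/\pi^2$. No $\Phi_\theta$ increases $d$, so summing over $k$ gives $d(Y_0,X^{(0)})\le C_0\|U\|^3/L$. □

### B.3 Proof of Theorem 3.2

*Dilation.* We use the standard dilation of a convex combination. Let $X=A_1\oplus\dots\oplus A_m$. Identify $\mathbb R^n$ with its image $\mathcal H$ under the isometry $x\mapsto(\sqrt{\omega_i}\,x)_i$, and let $\mathcal H'=\mathcal H^\perp$. The $\mathcal H$-block of $f(X)$ is $\sum_i\omega_if(A_i)$. In particular, block inversion of $X+\lambda$ gives $\mathcal R_\lambda=S_{\lambda I}(X)$.

*Choice of $\Lambda$.* Put
$$Q=(X_{22}+a)^{-1}-(X_{22}+b)^{-1}\succ0,\qquad B=Q^{1/2}X_{21}.$$
Then $0\preceq\mathcal R_b-S\preceq\mathcal R_b-\mathcal R_a=B^\top B$, so $\mathcal R_b-S$ vanishes on $\ker B$. With $B^+$ the pseudoinverse, the matrix $T=(B^+)^\top(\mathcal R_b-S)B^+$ therefore satisfies $0\preceq T\preceq I$ and $B^\top TB=\mathcal R_b-S$. Define $\Lambda$ by
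$$(X_{22}+\Lambda)^{-1}=(X_{22}+b)^{-1}+Q^{1/2}TQ^{1/2}.$$
The right side lies between $(X_{22}+b)^{-1}$ and $(X_{22}+a)^{-1}$. Thus $\Lambda$ is admissible, and $S_\Lambda(X)=S$. In the same way, choose an admissible $\Lambda'$ with $S_{\Lambda'}(X)=S'$.

*The array.* On $\mathcal H\oplus(\mathcal H'\otimes\mathbb R^{L+1}\otimes\mathbb R^{L+1})$, let $Y_{\sigma\tau}$ be the direct sum of
$$\begin{array}{ll}X&\text{on }\mathcal H\oplus(\mathcal H'\otimes u_\sigma\otimes u_\tau),\\ \Lambda\otimes I&\text{on }\mathcal H'\otimes u_\sigma^\perp\otimes u_\tau,\\ \Lambda'\otimes I&\text{on }\mathcal H'\otimes u_\sigma\otimes u_\tau^\perp,\\ aI&\text{on }\mathcal H'\otimes u_\sigma^\perp\otimes u_\tau^\perp.\end{array}$$
These matrices are admissible, have the stated size, and satisfy (i).

Fix $\tau$. Every $Y_{\sigma\tau}$ preserves $\mathcal H\oplus(\mathcal H'\otimes\mathbb R^{L+1}\otimes u_\tau)$. On that subspace it equals $X[u_\sigma]$, formed with $\Lambda$. By Lemma B.2, $\operatorname{Pool}_\sigma Y_{\sigma\tau}$ preserves $\mathcal H$, and its block there is within $C/L$ of $S$. This block does not depend on $\tau$, so pooling over $\tau$ leaves it unchanged. This proves (ii) for $F$. Exchanging the two tensor factors, and replacing $\Lambda$ by $\Lambda'$, proves it for $F'$. □

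## C THE SHARP COEFFICIENT FOR ONE FRÉCHET LAYER

Rescale so that $a=1-\eta$ and $b=1+\eta$, where $\eta=\tanh\rho$. In this appendix, $\rho$ is smaller than an absolute constant. All $O(\cdot)$ terms are in the spectral norm and have absolute constants.

Write $A_i=I+V_i$, so that $\|V_i\|\le\eta$. Let $\mathbb E$ denote averaging over $i$ with a given weight vector $w$. Put $\mu=\mathbb EV$ and $W=V-\mu$.

### C.1 Expansions that are uniform in dimension

**Lemma C.1.** *With both means formed using $w$,*
$$\mathcal R_b=I+\mu-\tfrac12\mathbb EW^2+\tfrac14\mathbb E[W(\eta+V)W]+O(\eta^4), \tag{11}$$
$$\mathcal B_w=I+\mu-\tfrac12\mathbb EW^2+\tfrac16\mathbb E[W(\mu+2V)W]+O(\eta^4). \tag{12}$$

*Proof.* Let $M=I+\mu$ and $G=(M+b)^{-1}=\frac12-\frac14(\eta+\mu)+O(\eta^2)$. Since $\mathbb EW=0$, the Neumann series gives
$$\mathbb E(M+b+W)^{-1}=G+G\,\mathbb E[WGW-WGWGW]\,G+O(\eta^4).$$
Inverting yields $\mathcal R_b=M-\mathbb E[WGW-WGWGW]+O(\eta^4)$, which is (11).

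For (12), put $\widehat W=M^{-1/2}WM^{-1/2}$ and $M^{-1/2}\mathcal B_wM^{-1/2}=I+D$. Then $I+D$ is the Fréchet mean of the matrices $I+\widehat W$, and $\mathbb E\widehat W=0$. By (6), $D=O(\eta^2)$. Consequently,
$$(I+D)^{-1/2}(I+\widehat W)(I+D)^{-1/2}=I+\widehat W-D-\tfrac12(D\widehat W+\widehat WD)+O(\eta^4).$$
Its logarithm is $\widehat W-D-\frac12\widehat W^2+\frac13\widehat W^3+O(\eta^4)$. By (1), $D=-\frac12\mathbb E\widehat W^2+\frac13\mathbb E\widehat W^3+O(\eta^4)$. Undoing the congruence gives
$$\mathcal B_w=M-\tfrac12\mathbb E[WM^{-1}W]+\tfrac13\mathbb EW^3+O(\eta^4).$$
Now substitute $M^{-1}=I-\mu+O(\eta^2)$ and $W^3=W(V-\mu)W$. □

### C.2 The upper bound

Let $g(s)=(1-s^2)(5+s)$ and $s_*=(2\sqrt7-5)/3\in(0,1)$. Then $g'(s_*)=0$, $g(s_*)=12c_*$, and
$$12c_*-g(s)=(s-s_*)^2(s+5+2s_*)\ge4(s-s_*)^2\qquad(|s|\le1). \tag{13}$$

**Lemma C.2.** *One has $\mathbb E[W(3\eta-2\mu-V)W]\preceq12c_*\eta^3$.*

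*Proof.* By homogeneity, take $\eta=1$. Since $\mu\succeq-I$, it suffices to bound $\mathbb E[W(5-V)W]$. Put $P=I-V^2$ and $\bar P=\mathbb EP$, so that $0\preceq\bar P\preceq I$. Expanding the products gives
$$\mathbb EW^2=I-\mu^2-\bar P,\qquad\mathbb E[WVW]=\mu^3-\mu-\mathbb E[VP]+\mu\bar P+\bar P\mu.$$
The matrices $V$ and $P$ commute, so $(5-V)P\succeq4P$. Hence
$$\mathbb E[W(5-V)W]\preceq g(\mu)-4\bar P-(\mu\bar P+\bar P\mu).$$
Let $H=\mu-s_*$. Using $s_*>0$, $(H+\bar P)^2\succeq0$ and $\bar P^2\preceq\bar P$, we obtain
$$-(\mu\bar P+\bar P\mu)\preceq-(H\bar P+\bar PH)\preceq H^2+\bar P.$$
By (13), $g(\mu)\preceq12c_*-4H^2$. Adding these bounds proves the lemma. □

Take $w=\omega$. Theorem 3.1 and the two lemmas give
$$F_{\mathcal T}-\mathcal B_\omega\preceq\mathcal R_b-\mathcal B_\omega=\tfrac1{12}\mathbb E[W(3\eta-2\mu-V)W]+O(\eta^4)\preceq\big(c_*\eta^3+O(\eta^4)\big)I.$$
Since $\mathcal B_\omega\succeq1-\eta$, it follows that $F_{\mathcal T}\preceq(1+c_*\eta^3+O(\eta^4))\mathcal B_\omega$. Inverting all inputs preserves $h$ and inverts both outputs. The same inequality therefore holds with $F_{\mathcal T}$ and $\mathcal B_\omega$ exchanged. Thus
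$$E_{\rm ad}(\rho)\le E_{\rm fix}(\rho)\le c_*\rho^3+O(\rho^4). \tag{14}$$

### C.3 The lower bound

Put $s=s_*$ and $q=\sqrt{1-s^2}$. In (8), take $\mathcal H=\mathcal H'=\mathbb R$, $\Lambda=b$, and
$$X=I+\eta\begin{pmatrix}s&q\\ q&-s\end{pmatrix}.$$
The eigenvalues of $X$ are $a$ and $b$. Let $\xi$ be the unit vector spanning $\mathcal H$.

Fix $L,N\ge1$. We use $m=N2^L$ inputs, indexed by $i=(j,\sigma)$ with $1\le j\le N$. They act on the direct sum of $\mathcal H$, of $N$ copies of $\mathbb R^{L+1}$, and of one further coordinate for each $\chi\in\{\pm1\}^m$. The input $A_i$ is the direct sum of:

- $X[u_\sigma]$ on $\mathcal H$ together with the $j$th copy;
- $aI$ on every other copy;
- $1+\eta\chi_i$ on the coordinate $\chi$, for each $\chi$.

The network pools over $\sigma$ for each $j$ and then takes the equal-weight mean of the $N$ results. Its effective weights $\omega$ are uniform. Call its output $F$.

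*The network output.* Apply Lemma B.2 after dividing all inputs by $b$. Then $\Lambda=1$ and $\|\mathcal C(X/b)\|=\eta$. The $N$ pooled matrices have $\xi$ as an eigenvector with a common eigenvalue, so the last layer preserves that eigenvalue. Therefore
$$\begin{aligned}\langle\xi,F\xi\rangle&=1+\eta s-\frac{\eta^2q^2}{2+\eta(1-s)}+O(\eta^3/L)\\&=1+\eta s-\tfrac12\eta^2q^2+\tfrac14\eta^3q^2(1-s)+O(\eta^3/L+\eta^4).\end{aligned} \tag{15}$$

*The fused output.* The vectors $u_\sigma$ average to zero, so under uniform weights $\mu\xi=\eta s\xi$. For the input $(j,\sigma)$, let $u$ denote $u_\sigma$ placed in the $j$th copy. Then
$$W\xi=\eta q\,u,\qquad\langle u,Vu\rangle=-\eta s,\qquad\langle u,\mu u\rangle=-\eta+O(\eta/N).$$
The last identity holds because every input with a different first index acts on $u$ as multiplication by $a$. Substitution in (12) gives
$$\langle\xi,\mathcal B_\omega\xi\rangle=1+\eta s-\tfrac12\eta^2q^2-\tfrac16\eta^3q^2(1+2s)+O(\eta^3/N+\eta^4). \tag{16}$$

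*Other weights.* On the coordinate $\chi$, the $i$th input equals $e^{\rho\chi_i}/\cosh\rho$, and all means are scalar geometric means. Maximizing over $\chi$ shows that
$$d(F,\mathcal B_w)\ge\rho\,\|w-\omega\|_1.$$
If $\|w-\omega\|_1>\rho^2$, the error thus exceeds $\rho^3>c_*\rho^3$.

Suppose instead that $\|w-\omega\|_1\le\rho^2$. Every input has $\langle\xi,V_i\xi\rangle=\eta s$, so replacing $\omega$ by $w$ does not change the $\xi$-entry of the linear term in (12). The quadratic and cubic terms change by $O(\eta^2\|w-\omega\|_1)=O(\eta^4)$. Hence (16) also holds for $\mathcal B_w$.

The cubic coefficients in (15) and (16) differ by $q^2(5+s)/12=c_*$. Moreover, $d(F,\mathcal B_w)\ge\log\big(\langle\xi,F\xi\rangle/\langle\xi,\mathcal B_w\xi\rangle\big)$. In both cases, therefore,
$$d(F,\mathcal B_w)\ge\Big(c_*-\frac CL-\frac CN\Big)\rho^3-C\rho^4 \tag{17}$$
with an absolute constant $C$. Taking $L,N\ge1/\rho$ and combining with (14) proves Theorem 4.1. □

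### C.4 Proof of Corollary 4.2

The defect is homogeneous of degree three, so assume $\max_i\|v_i\|=1$. By (5), on the inputs $e^{\rho v_i}$,
$$\|\mathfrak D_{\mathcal T}(v)\|=\lim_{\rho\downarrow0}\rho^{-3}d(F_{\mathcal T},\mathcal B_\omega).$$
The upper bound follows from (14).

For optimality, fix $L$ and $N$ in Appendix C.3. Each input there has the form $I+\eta v_i$, where $v_i^2=I$ and $v_i$ does not depend on $\rho$. Multiplying it by $\cosh\rho$ gives $e^{\rho v_i}$, and this common scaling does not change distances between outputs. Letting $\rho\downarrow0$ in (17) with $w=\omega$ gives $\|\mathfrak D_{\mathcal T}(v)\|\ge c_*-C/L-C/N$. Now let $L,N\to\infty$. □
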